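\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\LF}[1]{L^2_{\mathcal{F}}(0,T;#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\textbf{A short proof of the maximum principle for linear stochastic partial differential equations with linear cost}}\\[0.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Al-Hussein's maximum principle for the controlled equation
\begin{align*}
dx(t)={}&\big(A(t)x(t)+a(t,u(t))x(t)+b(t,u(t))\big)\,dt\\
&+\big[\ip{\sigma(t,u(t))}{x(t)}+g(t,u(t))\big]\,dM(t)
\end{align*}
with a cost that is linear in the state. The hypotheses are the original ones: $A$ is a random coercive operator, the other coefficients are bounded and predictable, the filtration is continuous, and $M$ is a Hilbert space valued martingale whose covariance rate is dominated by a nuclear operator. The control domain is an arbitrary nonempty subset of a separable Hilbert space.

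The proof combines an exact formula for the difference of two costs with one stopping time. It needs no spike variation, no estimate of the perturbed state, no remainder term and no Lebesgue points.
\end{abstract}

\section{Introduction}

Let $(V,K,V')$ be a Gelfand triple of separable Hilbert spaces, and let a control $u(\cdot)$ with values in a set $U$ act on the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\left\{\begin{aligned}
dx(t)={}&\big(A(t)x(t)+a(t,u(t))x(t)+b(t,u(t))\big)\,dt\\
&+\big[\ip{\sigma(t,u(t))}{x(t)}\,\mathrm{id}_K+g(t,u(t))\big]\,dM(t),\quad 0\le t\le T,\\
x(0)={}&x_0\in K,
\end{aligned}\right.
\end{equation}
where $M$ is a continuous martingale in $K$. Writing $x^u$ for the solution, one wishes to minimize
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\ip{\ell(t,u(t))}{x^u(t)}\,dt+\ip{G}{x^u(T)}\Big].
\end{equation}
Under the hypotheses recalled in Sections~\ref{sec2} and~\ref{sec3}, Al-Hussein \cite[Theorem~5.1]{Alh12} proved that an optimal control maximizes the Hamiltonian almost everywhere, although $U$ need not be convex and the control acts on the noise. Our purpose is to give a simpler proof of this theorem.

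Problems of this kind arise in control with partial observation, and were treated for Wiener noise by Bensoussan \cite{Ben83} and Zhou \cite{Zhou93}. For nonlinear equations with Wiener noise, Peng's maximum principle \cite{Peng90} was extended to infinite dimensions in \cite{DM}, \cite{FHT} and \cite{LZ}, by means of spike variations and a second adjoint process. The proof in \cite{Alh12} also uses a spike variation, that is, a change of the control on an interval of length $\varepsilon$. It goes through three moment estimates, two duality relations and an expansion of the cost up to $o(\varepsilon)$ at Lebesgue points. One then divides by $\varepsilon$, passes to the limit and removes an expectation.

We start instead from an exact formula for $J(u^*)-J(u)$, where $u^*$ is optimal. This idea is old. The method of cost increments goes back to Rozonoer \cite{Roz59}, and it is well known that the increment has no remainder when the problem is linear in the state. The closest works known to us are those of Pogodaev and Staritsyn \cite{PS} and of Chertovskih, Pogodaev, Staritsyn and Aguiar \cite{CPSA}. The difficulty is that the formula evaluates the Hamiltonian along $x^u$, whereas the maximum principle concerns the optimal state $x^*$. In \cite{PS}, for deterministic systems, the passage from one to the other is made by a first order expansion. In \cite[Proposition~1]{CPSA} the sign of the integrand is used directly, as it is below, but the resulting condition holds along the comparison trajectory.

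The new feature here is that this passage needs no expansion. We switch to a competing control wherever it has the larger Hamiltonian on a whole ball around $x^*(t)$, and we stop switching when the new state reaches the boundary of that ball. By optimality the switching takes place only on a null set. Then the state never leaves $x^*$, so we never had to stop, and the theorem follows. Stopping on exit from a ball in which a strict inequality holds is a familiar device in the theory of viscosity solutions; see \cite[Chapter~4]{Pham}. We have not seen it used in this way for the maximum principle.

The proof takes for granted the same published background as \cite{Alh12}: It\^o's formula and the unique solvability of the state and adjoint equations. None of the lemmas of \cite{Alh12} is used.

Section~\ref{sec2} fixes the notation, and Sections~\ref{sec3} and~\ref{sec4} describe the control problem and its adjoint equation. The theorem and its whole proof are in Section~\ref{sec5}, which ends with a complement on the exceptional null set.

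\section{Basic definitions and notation}\label{sec2}

Fix $T>0$ and real separable Hilbert spaces $V\subset K$, the embedding being continuous and dense. We write $|\cdot|$ for the norm of $K$, and $\ip{\cdot}{\cdot}$ both for its inner product and for the pairing of $V'$ with $V$. The space $L_2(K)$ of Hilbert--Schmidt operators has inner product $\ip{\cdot}{\cdot}_2$ and norm $\|\cdot\|_2$.

The filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ is complete, and its filtration is \emph{continuous}: all square integrable $K$-valued martingales have continuous versions. These martingales form the space $\mathcal M^{2,c}(K)$. Let $\mathcal P$ be the predictable $\sigma$-algebra on $[0,T]\times\Omega$ and let $\mu=dt\otimes\mathbb P$. For a separable Hilbert space $E$ put $\LF{E}=L^2([0,T]\times\Omega,\mathcal P,\mu;E)$. Stopping times take values in $[0,T]$, and $[0,\tau]$ also denotes the predictable set $\{(t,\omega):t\le\tau(\omega)\}$.

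The noise is a martingale $M\in\mathcal M^{2,c}(K)$ whose tensor quadratic variation satisfies
\[
\langle\!\langle M\rangle\!\rangle_t=\int_0^t\Q(s)\,ds,\qquad 0\le\Q(s)\le\Q_0,
\]
for a predictable process $\Q(\cdot)$ of symmetric operators and a fixed nuclear operator $\Q_0$. Let $\Lambda^2=\Lambda^2(K;\mathcal P,M)$ be the space of square integrable integrands for $M$; see \cite{MP}. Simple processes are dense in it for the norm $(\E\int_0^T\|\Phi(t)\Q^{1/2}(t)\|_2^2\,dt)^{1/2}$. A martingale $N\in\mathcal M^{2,c}(K)$ is \emph{very strongly orthogonal} (VSO) to $M$ if $M\otimes N$ is a martingale. For such an $N$ and for $\Phi,\Psi\in\Lambda^2$,
\begin{equation}\label{iso}
\E\Big\langle\int_0^T\!\Phi\,dM,\int_0^T\!\Psi\,dM+N(T)\Big\rangle
=\E\int_0^T\!\ip{\Phi(t)\Q^{1/2}(t)}{\Psi(t)\Q^{1/2}(t)}_2\,dt .
\end{equation}
This is the It\^o isometry; the term with $N$ vanishes for simple $\Phi$, and hence for all $\Phi$.

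We use It\^o's formula (\cite{GK}; see also \cite{Kry}) in the following form. For $i=1,2$ let $X_i\in\LF{V}$ satisfy
\[
X_i(t)=X_i(0)+\int_0^tf_i(s)\,ds+m_i(t)\quad\text{in }V',
\]
where $X_i(0)\in L^2(\Omega,\mathcal F_0;K)$, $f_i\in\LF{V'}$, $m_i\in\mathcal M^{2,c}(K)$ and $m_i(0)=0$. Then $X_i$ has a version with continuous paths in $K$ and $\E\sup_t|X_i(t)|^2<\infty$, and we always take this version. For every stopping time $\tau$,
\begin{equation}\label{ito}
\begin{split}
\E\ip{X_1(\tau)}{X_2(\tau)}={}&\E\ip{X_1(0)}{X_2(0)}+\E\ip{m_1(\tau)}{m_2(\tau)}\\
&+\E\int_0^\tau\big(\ip{f_1}{X_2}+\ip{f_2}{X_1}\big)\,dt .
\end{split}
\end{equation}
This is the usual formula for the squared norm, polarized and with expectations taken.

\section{Statement of the control problem}\label{sec3}

Let $U$ be any nonempty subset of a separable Hilbert space $\mathcal O$. The set $\Uad$ of \emph{admissible controls} consists of the predictable $U$-valued processes in $\LF{\mathcal O}$.\footnote{The definition printed in \cite{Alh12} omits the constraint $u(t)\in U$. That reading is covered by taking $U=\mathcal O$ here.} A process that equals one admissible control on a predictable set, and another on its complement, is again admissible.

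Let $x_0,G\in K$. Our hypotheses are those of \cite{Alh12}.
\begin{itemize}
\item[(i)] $A(t,\omega)\in L(V;V')$ is predictable and uniformly bounded, and there are $\alpha,\lambda>0$ such that, $\mu$-a.e.,
\[
2\ip{A(t)\eta}{\eta}+\alpha|\eta|_V^2\le\lambda|\eta|^2\quad\text{for all }\eta\in V.
\]
\item[(ii)] The mappings $a,b,\sigma,g,\ell$ are bounded and $\mathcal P\otimes\mathcal B(\mathcal O)$-measurable. Here $a$ is real valued, $b,\sigma,\ell$ are $K$-valued, and $g$ takes values in the space of linear maps $\Phi:\Q_0^{1/2}(K)\to K$ with finite norm $\|\Phi\Q_0^{1/2}\|_2$.
\end{itemize}
Since $\Q(t)\le\Q_0$, both $\Q^{1/2}(t)$ and $g(t,v)\Q^{1/2}(t)$ are bounded in $L_2(K)$.

Under (i)--(ii), for each $u\in\Uad$ equation (\ref{spde}), read as an integral equation in $V'$, has a unique solution $x^u\in\LF{V}$; see \cite[Theorem~2.10]{Gyo}. By Section~\ref{sec2} its paths are continuous in $K$. If $u^*$ minimizes (\ref{cost}) over $\Uad$, we write $x^*=x^{u^*}$ and call $(x^*,u^*)$ an \emph{optimal pair}.

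\section{Adjoint equation}\label{sec4}

For $x,y\in K$, $v\in\mathcal O$ and $\zeta\in L_2(K)$, the \emph{Hamiltonian} is
\begin{equation}\label{ham}
\begin{split}
H(t,x,v,y,\zeta)={}&-\ip{\ell(t,v)}{x}-\ip{a(t,v)x+b(t,v)}{y}\\
&-\big\langle\big[\ip{\sigma(t,v)}{x}\,\mathrm{id}_K+g(t,v)\big]\Q^{1/2}(t),\zeta\big\rangle_2 .
\end{split}
\end{equation}
It is affine in $x$, so its gradient does not depend on $x$:
\[
\nabla_xH(t,v,y,\zeta)=-\ell(t,v)-a(t,v)y-\ip{\Q^{1/2}(t)}{\zeta}_2\,\sigma(t,v).
\]
The \emph{adjoint equation} of a control $u$ is the backward SPDE
\begin{equation}\label{adj}
\left\{\begin{aligned}
dy(t)={}&\big[-A^*(t)y(t)+\nabla_xH\big(t,u(t),y(t),z(t)\Q^{1/2}(t)\big)\big]\,dt\\
&+z(t)\,dM(t)+dN(t),\\
y(T)={}&G,
\end{aligned}\right.
\end{equation}
where $A^*(t)\in L(V;V')$ is the adjoint of $A(t)$. The map $\nabla_xH$ is uniformly Lipschitz in $(y,\zeta)$ and bounded at $(y,\zeta)=(0,0)$. Thus the existence and uniqueness theorem of \cite{Alh09} applies, and reads as follows.

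\begin{thm}[\cite{Alh09}]\label{thm:adj}
Under {\rm(i)--(ii)}, for each $u\in\Uad$ there is exactly one triple
\[
(y,z,N)\in\LF{V}\times\Lambda^2\times\mathcal M^{2,c}(K),
\]
with $N(0)=0$ and $N$ VSO to $M$, that satisfies {\rm(\ref{adj})} in $V'$.
\end{thm}

Formula (\ref{ito}) applies to $y$.\footnote{The condition $y(0)\in L^2(\Omega;K)$ is automatic. Formula (\ref{ito}) on $[s,T]$ bounds $\E|y(s)|^2$ uniformly for almost all $s$. The bound extends to $s=0$ by Fatou's lemma, since $y$ is continuous in $V'$ and the norm of $K$ is lower semicontinuous on $V'$.}

\section{Main results}\label{sec5}

The following is \cite[Theorem~5.1]{Alh12}, where it is stated for constant $v$.

\begin{thm}\label{thm:main}
Assume {\rm(i)--(ii)} and let $(x^*,u^*)$ be an optimal pair. Then the adjoint equation of $u^*$ has a unique solution $(y^*,z^*,N^*)$, and for every $v\in\Uad$, in particular for every constant $v\in U$,
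\begin{equation}\label{mp}
\begin{split}
&H\big(t,x^*(t),v(t),y^*(t),z^*(t)\Q^{1/2}(t)\big)\\
&\qquad\le H\big(t,x^*(t),u^*(t),y^*(t),z^*(t)\Q^{1/2}(t)\big)\qquad\mu\text{-a.e.}
\end{split}
\end{equation}
\end{thm}

The triple $(y^*,z^*,N^*)$ is given by Theorem~\ref{thm:adj}. We abbreviate
\begin{equation}\label{affine}
h(t,x,v):=H\big(t,x,v,y^*(t),z^*(t)\Q^{1/2}(t)\big)=h(t,0,v)+\ip{p(t,v)}{x},
\end{equation}
where $p(t,v)=\nabla_xH(t,v,y^*(t),z^*(t)\Q^{1/2}(t))$. We need two lemmas. The first is just uniqueness for (\ref{spde}) up to a stopping time.

\begin{lem}\label{lem:local}
If $u,w\in\Uad$ agree $\mu$-a.e.\ on $[0,\tau]$ for a stopping time $\tau$, then almost surely $x^u(t)=x^w(t)$ for all $t\le\tau$.
\end{lem}

\begin{proof}
The difference $\xi=x^u-x^w$ starts from $0$, and on $[0,\tau]$ it satisfies $d\xi=(A+a(t,u))\xi\,dt+\ip{\sigma(t,u)}{\xi}\,dM$. By (\ref{ito}), (\ref{iso}) and (i),
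\[
\E|\xi(t\wedge\tau)|^2\le\big(\lambda+2\sup|a|+\sup|\sigma|^2\operatorname{tr}\Q_0\big)\int_0^t\E|\xi(s\wedge\tau)|^2\,ds .
\]
Gronwall's lemma and the continuity of $\xi$ give the claim.
\end{proof}

The second is the exact increment formula.

\begin{lem}\label{lem:exact}
For every $u\in\Uad$,
\[
J(u^*)-J(u)=\E\int_0^T\big[h(t,x^u(t),u(t))-h(t,x^u(t),u^*(t))\big]\,dt .
\]
\end{lem}

\begin{proof}
All integrals below converge, since by (ii)
\[
|h(t,x,v)|\le C(1+|x|)\big(1+|y^*(t)|+\|z^*(t)\Q^{1/2}(t)\|_2\big).
\]
Apply (\ref{ito}) to $x^u$ and $y^*$ with $\tau=T$. The terms containing $A$ and $A^*$ cancel, and (\ref{iso}) evaluates the martingale term. Adding the running cost to both sides and using (\ref{ham}), we get
\[
J(u)=\E\ip{x_0}{y^*(0)}+\E\int_0^T\big[\ip{p(t,u^*)}{x^u}-h(t,x^u,u)\big]\,dt .
\]
By (\ref{affine}), $\ip{p(t,u^*)}{x^u}=h(t,x^u,u^*)-h(t,0,u^*)$. Hence
\[
J(u)+\E\int_0^T\big[h(t,x^u,u)-h(t,x^u,u^*)\big]\,dt
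\]
does not depend on $u$. Its value at $u=u^*$ is $J(u^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $v\in\Uad$ and put
\[
D(t,x)=h(t,x,v(t))-h(t,x,u^*(t)).
\]
This function is affine in $x$, with gradient $q(t)=p(t,v(t))-p(t,u^*(t))$. The set where (\ref{mp}) fails is the union, over rational $r>0$, of the predictable sets
\[
B=\big\{(t,\omega):D(t,x^*(t))>r|q(t)|\big\}.
\]
So we fix $r$ and show that $\mu(B)=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ball}
D(t,x)>0\quad\text{whenever }(t,\omega)\in B\text{ and }|x-x^*(t)|\le r .
\end{equation}

Let $w$ be the control equal to $v$ on $B$ and to $u^*$ elsewhere, and define the stopping time
\[
\tau=\inf\{t:|x^w(t)-x^*(t)|\ge r\}\wedge T .
\]
Let $u$ be the control equal to $v$ on $B\cap[0,\tau]$ and to $u^*$ elsewhere. On $[0,\tau]$ we have $u=w$, hence $x^u=x^w$ by Lemma~\ref{lem:local}, and hence $|x^u-x^*|\le r$ by continuity of the paths. The optimality of $u^*$ and Lemma~\ref{lem:exact} give
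\[
0\ge J(u^*)-J(u)=\int_{B\cap[0,\tau]}D(t,x^u(t))\,d\mu .
\]
The integrand is strictly positive by (\ref{ball}), so $\mu(B\cap[0,\tau])=0$.

Thus $w=u^*$ $\mu$-a.e.\ on $[0,\tau]$, and Lemma~\ref{lem:local} gives $x^w(\tau)=x^*(\tau)$ almost surely. But $|x^w(\tau)-x^*(\tau)|=r$ on $\{\tau<T\}$. Therefore $\tau=T$ almost surely, and $\mu(B)=\mu(B\cap[0,\tau])=0$.
\end{proof}

The proof of the maximum principle is now complete. We close by asking whether one null set serves for all $v\in U$, a point that is not discussed in \cite{Alh12}. Standard arguments show that it does under either of two mild conditions.

\begin{cor}\label{cor}
In Theorem~\ref{thm:main}, suppose in addition that $U$ is a Borel set, or that $a,b,\sigma,g,\ell$ are continuous in $v\in U$. Then, outside a single $\mu$-null set,
\[
h(t,x^*(t),u^*(t))=\max_{v\in U}h(t,x^*(t),v).
\]
\end{cor}

\begin{proof}
In the continuous case, apply (\ref{mp}) to a countable dense subset of $U$.

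In the Borel case we use the measurable projection and selection theorem \cite[Theorems III.22 and III.23]{CV}: if $(S,\Sigma,\mu)$ is a complete finite measure space and $\Gamma\in\Sigma\otimes\mathcal B(\mathcal O)$, then the projection $\pi(\Gamma)$ on $S$ belongs to $\Sigma$, and some $\Sigma$-measurable map $\pi(\Gamma)\to\mathcal O$ has its graph in $\Gamma$. Take for $\Sigma$ the $\mu$-completion of $\mathcal P$, and let
\[
\Gamma_n=\big\{(t,\omega,v):v\in U,\ |v|_{\mathcal O}\le n,\ h(t,x^*(t),v)>h(t,x^*(t),u^*(t))\big\}.
\]
Extend a selection of $\Gamma_n$ by $u^*$ outside $\pi(\Gamma_n)$. The result agrees with a predictable process outside a predictable null set, on which we redefine it to be $u^*$. We obtain an admissible control that violates (\ref{mp}) almost everywhere on $\pi(\Gamma_n)$. So $\pi(\Gamma_n)$ is null for each $n\in\mathbb N$, and so is the union of these sets.
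\end{proof}

\begin{rem}
Without any additional hypothesis Corollary~\ref{cor} is false. Let $T=1$, $V=K=\mathcal O=\mathbb R$, and let $M$ be a Brownian motion with its own filtration. Take $A=a=\sigma=g=\ell=0$, $G=1$ and $b(t,v)=-\mathbf 1_{\{v=t\}}$. Let $U=S\cup\{2\}$, where $S\subset[0,1]$ is a Vitali set. For each control $u$ and each $\omega$, the set $\{t:u(t,\omega)=t\}$ is a Borel subset of $S$, and so has measure zero. Hence $J$ is constant and $u^*\equiv2$ is optimal. Here $y^*\equiv1$ and $h(t,x,v)=\mathbf 1_{\{v=t\}}$, so $u^*$ fails to be a maximizer on $S\times\Omega$, which lies in no null set. For arbitrary $U$ and measurable coefficients, the null set in \cite[Theorem~5.1]{Alh12} must therefore be allowed to depend on $v$, as it is in Theorem~\ref{thm:main}.
\end{rem}

\begin{thebibliography}{99}
\bibitem{Alh09} A. Al-Hussein, Backward stochastic partial differential equations driven by infinite dimensional martingales and applications, Stochastics, 81, No. 6 (2009), 601--626.
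\bibitem{Alh12} A. Al-Hussein, Maximum principle for optimal control of stochastic partial differential equations, arXiv preprint, February 2012.
\bibitem{Ben83} A. Bensoussan, Maximum principle and dynamic programming approaches of the optimal control of partially observed diffusions, Stochastics, 9, No. 3 (1983), 169--222.
\bibitem{CV} C. Castaing and M. Valadier, Convex analysis and measurable multifunctions, Lecture Notes in Math. 580, Springer, Berlin, 1977.
\bibitem{CPSA} R. Chertovskih, N. Pogodaev, M. Staritsyn and A. P. Aguiar, Optimal control of diffusion processes: $\infty$-order variational analysis and numerical solution, arXiv:2403.01945, 2024.
\bibitem{DM} K. Du and Q. Meng, A maximum principle for optimal control of stochastic evolution equations, arXiv:1206.3649, 2012.
\bibitem{FHT} M. Fuhrman, Y. Hu and G. Tessitore, Stochastic maximum principle for optimal control of SPDEs, arXiv:1302.0286, 2013.
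\bibitem{Gyo} I. Gy\"ongy, On stochastic equations with respect to semimartingales III, Stochastics, 7, No. 4 (1982), 231--254.
\bibitem{GK} I. Gy\"ongy and N. V. Krylov, On stochastic equations with respect to semimartingales II. It\^o formula in Banach spaces, Stochastics, 6, No. 3--4 (1981/82), 153--173.
\bibitem{Kry} N. V. Krylov, A relatively short proof of It\^o's formula for SPDEs and its applications, arXiv:1208.3709, 2012.
\bibitem{LZ} Q. L\"u and X. Zhang, General Pontryagin-type stochastic maximum principle and backward stochastic evolution equations in infinite dimensions, arXiv:1204.3275, 2012.
\bibitem{MP} M. M\'etivier and J. Pellaumail, Stochastic integration, Academic Press, New York, 1980.
\bibitem{Peng90} S. Peng, A general stochastic maximum principle for optimal control problems, SIAM J. Control Optim., 28, No. 4 (1990), 966--979.
\bibitem{Pham} H. Pham, Continuous-time stochastic control and optimization with financial applications, Springer, Berlin, 2009.
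\bibitem{PS} N. Pogodaev and M. Staritsyn, Super-duality and necessary optimality conditions of order ``infinity'' in optimal control theory, arXiv:2502.01274, 2025.
\bibitem{Roz59} L. I. Rozonoer, L. S. Pontryagin's maximum principle in the theory of optimum systems I, Automat. Remote Control, 20 (1959), 1288--1302.
\bibitem{Zhou93} X. Y. Zhou, On the necessary conditions of optimal controls for stochastic partial differential equations, SIAM J. Control Optim., 31, No. 6 (1993), 1462--1478.
\end{thebibliography}

\end{document}
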